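# Evaluating the Extended Network Calculus Toolbox in Polynomial Time, up to a Small Perturbation of the Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Network Calculus (NC) derives delay and backlog guarantees by applying min-plus and max-plus operators to curves. Tools evaluate these operators exactly on ultimately pseudo-periodic (UPP) curves, a class that Zippo, Nikolaus and Stea showed to be closed under pseudo-inverse and composition as well. However, the representations of intermediate results grow quickly, which limits the analyses that can be carried out.

We consider straight-line programs over non-negative, non-decreasing curves with rational UPP inputs. They may nest and reuse, without restriction, minimum, maximum, sum, monotone differences, convolutions, deconvolutions, sub- and super-additive closures, pseudo-inverses and composition. We give an algorithm that is polynomial in the length of the input and in $1/\varepsilon$. Its results are safe bounds, and they are no more pessimistic than the exact results obtained when every input is worsened by a factor $e^{\varepsilon}$ on both axes. We also show that some relaxation is needed. Exact evaluation is at least as hard as Presburger arithmetic, and so takes doubly exponential time. Moreover, $1/\varepsilon$ cannot be replaced by $\log(1/\varepsilon)$ unless P = PSPACE.

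## 1 Introduction

Network Calculus (NC) bounds the delay and backlog of flows by calculating with functions of time. Arrival curves bound traffic from above, service curves bound service from below, and the operators of min-plus and max-plus algebra combine them. The theory goes back to Cruz [1], and is presented in the books [2, 3].

Much NC software rests on the toolbox of Bouillard and Thierry [4], which evaluates the main operators exactly on ultimately pseudo-periodic (UPP) curves. Zippo, Nikolaus and Stea [5] added pseudo-inverses and composition, which are needed, e.g., for round-robin schedulers [6]. The extended toolbox is available as a library and as a scripting console [7]. The algorithms of [5] are linear in the sequences that they scan. As its authors observe, though, the length of those sequences depends on the numerators and denominators of the parameters. They leave the computational and numerical behavior of the operators for future work. An analysis applies many operators in succession, so the underlying question is what a whole analysis costs.

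Several remedies for large representations are known. Representation minimization speeds up exact computations considerably [8]. Finitary methods cut curves at a horizon derived from linear bounds [9, 10]. Containers enclose a curve between simpler ones, at a loss that the user cannot prescribe [11]. For uniprocessor schedulability tests, which are already hard to perform exactly [12], there are approximation schemes whose loss is expressed as processor speed [13, 14]. We know of no earlier method that guarantees both polynomial time and a prescribed accuracy for general combinations of NC operators.

In this paper, we give such a method for every straight-line program over non-negative, non-decreasing curves with rational UPP inputs. Its result lies between the exact result for the given inputs and the exact result for slightly worse inputs (Theorem 4). Thus, the algorithm never certifies a deadline that the exact analysis would reject, and it certifies every deadline that the exact analysis would accept with a margin $\varepsilon$ on the inputs. In contrast, we prove unconditionally that exact evaluation of the same programs takes doubly exponential time, whatever the representation of curves (Theorem 5).

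Rounding monotone functions on a geometric grid is a standard way to build approximation schemes [15]. Here it meets two obstacles. First, differences and deconvolutions amplify relative errors without bound. We therefore charge all errors to the inputs, as in backward error analysis [16]. Second, with composition a short program can produce a curve that has features at exponentially many orders of magnitude, so a geometric grid is itself too large. Our main observation is that the operators almost commute with a family of nonlinear changes of units, which we call *warps*. This lets us use a doubly logarithmic grid, reminiscent of level-index arithmetic [17], while the inputs are perturbed only by constant factors. We also borrow the split into large and small items from knapsack approximation [18], and the use of least common multiples from Fischer and Rabin [19].

The rest of the paper proceeds as follows. Section 2 recalls the operators. Section 3 defines programs and states the results. Section 4 studies scalings and warps, and Section 5 presents the algorithm. Section 6 proves the lower bounds. Section 7 applies the algorithm to typical analyses, including cyclic ones, and Section 8 concludes.

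## 2 Network Calculus Basics

A *curve* is a non-decreasing function $f:[0,\infty)\to[0,\infty]$, and $f(\infty)$ stands for $\sup f$. The curve $\delta_d$ equals $0$ on $[0,d]$ and $\infty$ afterwards. We write $[a-b]^+=\max(a-b,0)$, with $[a-\infty]^+=0$. Also, $\inf\emptyset=\infty$ and $\sup\emptyset=0$.

The *toolbox* consists of the minimum $f\wedge g$, the maximum $f\vee g$, the sum $f+g$, the composition $f\circ g$, and the following pairs of operators.

- Convolutions:
$$(f\otimes g)(t)=\inf_{s+u=t}\{f(s)+g(u)\},\qquad (f\,\overline\otimes\, g)(t)=\sup_{s+u=t}\{f(s)+g(u)\}.$$
- Deconvolutions:
$$(f\oslash g)(t)=\sup_{u\ge0}\,[f(t+u)-g(u)]^+,\qquad (f\,\overline\oslash\, g)(t)=\inf_{u\ge0}\,[f(t+u)-g(u)]^+.$$
- Monotone differences, used for residual service:
$$(f\ominus g)(t)=\sup_{s\le t}\,[f(s)-g(s)]^+,\qquad (f\,\overline\ominus\, g)(t)=\inf_{s\ge t}\,[f(s)-g(s)]^+.$$
- Pseudo-inverses:
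$$f^{-1}_\downarrow(y)=\inf\{t\ge0: f(t)\ge y\},\qquad f^{-1}_\uparrow(y)=\sup\{t\ge 0: f(t)\le y\}.$$
- Closures: $f^*(t)$ is the infimum, and $f^{\overline*}(t)$ the supremum, of $\sum_i f(t_i)$ over all finite lists of *parts* $t_i\ge0$ with sum $t$. The empty list is allowed when $t=0$.

A flow with arrival curve $\alpha$ and service curve $\beta$ has backlog at most $(\alpha\oslash\beta)(0)$. Its delay is at most the horizontal deviation
$$D(\alpha,\beta)=\big(\beta^{-1}_\downarrow\oslash\alpha^{-1}_\downarrow\big)(0).$$
Such bounds can be reused within the toolbox. The curve $f\circ0$ is the constant $f(0)$, the lower pseudo-inverse of the constant $d$ is $\delta_d$, and $(f\oslash\delta_d)(t)=f(t+d)$.

## 3 Mathematical Background and Notation

**Definition 1 (UPP and finite curves).** A curve is *piecewise affine* if it has finitely many breakpoints in each bounded interval, and is affine or infinite between them. It is *finite* if it has finitely many breakpoints altogether; its values may still be infinite. It is *UPP* if there are $T,c\ge0$ and $d>0$ with $f(t+d)=f(t)+c$ for all $t\ge T$.

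As in [4, 5], a UPP curve is represented by $T,d,c$ and its *elements*, i.e., points and open segments, on $[0,T+d)$. All numbers in the representation of an input are rational.

Each operand position has a sign $\pi$. It is $-1$ for the operand of a pseudo-inverse and for the second operand of a deconvolution or difference. It is $+1$ otherwise. For $\sigma=\pm1$, let $f\le_\sigma g$ mean $f\le g$ if $\sigma=+1$, and $f\ge g$ if $\sigma=-1$. Every operator is monotone in the sense that
$$f\le_{\sigma\pi_1}f',\quad g\le_{\sigma\pi_2}g'\quad\Longrightarrow\quad \mathrm{op}(f,g)\le_\sigma\mathrm{op}(f',g').\tag{1}$$
Here and below, $g$ is ignored for unary operators.

**Definition 2 (Oriented program).** A *program* is a list of instructions $v=1,\dots,n$. Each is either a UPP input or an operator applied to earlier instructions. The program is *oriented* if each instruction has a sign $\sigma_v$, and an operand of $v$ in a position of sign $\pi$ has sign $\sigma_v\pi$.

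We call instructions of sign $+1$ *upper* and the others *lower*. Arrival curves and delay bounds are upper, while service curves are lower. Thus $f\le_{\sigma_v}g$ says that $g$ is the more pessimistic value for $v$. Any program can be oriented by keeping an upper and a lower copy of each instruction. An input that plays both roles then counts as two inputs.

**Definition 3 (Scaling).** For real $\kappa$, let $(S_\kappa f)(t)=e^\kappa f(e^\kappa t)$. For $\kappa\ge0$, let $x_v[\kappa]$ be the exact value of instruction $v$ when all inputs are *worsened by $\kappa$*, that is, when each input $f$ of sign $\sigma$ is replaced by $S_{\sigma\kappa}f$.

Note that $S_\kappa S_{\kappa'}=S_{\kappa+\kappa'}$, and that $S_\kappa f$ increases with $\kappa$. The nominal value of $v$ is $x_v=x_v[0]$. By (1), $x_v[\kappa]$ becomes more pessimistic as $\kappa$ grows.

**Theorem 4.** *Given an oriented program and a rational $\varepsilon\in(0,1]$, one can compute, in time polynomial in the length of the input and in $1/\varepsilon$, finite curves $z_v$ such that*
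$$x_v\ \le_{\sigma_v}\ z_v\ \le_{\sigma_v}\ x_v[\varepsilon]\qquad\text{for all }v.$$
*If the program has $n$ instructions and each input number has at most $L$ bits, then each $z_v$ has $\tilde O\big(n(n+L)^2/\varepsilon\big)$ elements, where $\tilde O$ hides powers of $\log(2n/\varepsilon)$.*

The inequalities hold on the whole half-line, and no stability assumption is made. Time is measured in bit operations. Since $n$ compositions can produce the slope $2^{2^n}$, output numbers are expressed in floating point with binary exponents (Section 5.2).

**Theorem 5.** *There is a fixed finite set of UPP inputs for which (a) and (b) hold.*

*(a) A sentence of Presburger arithmetic can be translated in polynomial time into a program such that $x_n(0)$ is $1$ if the sentence is true and $0$ otherwise. Hence, for some $c>0$, computing $x_n(0)$, even within a multiplicative factor, takes time at least $2^{2^{n^c}}$ for infinitely many $n$.*

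*(b) Programs with $O(k)$ instructions produce UPP curves whose representations need at least $2^{2^{2^k}}$ elements.*

*(c) For general UPP inputs, the inequalities of Theorem 4 cannot be achieved in time polynomial in the input length and $\log(1/\varepsilon)$ unless P = PSPACE. This holds even without closures, pseudo-inverses and composition.*

## 4 Scalings and Warps of Curves

In this section, we show how an error in the result of an operator can be charged to its operands. Section 4.1 treats scalings. Section 4.2 reduces the closures to simpler operators, and Section 4.3 treats warps.

We use two kinds of auxiliary operators, all with positive position sign. A *rescaling* maps $f$ to $t\mapsto af(bt)$, for rational $a,b\in[1/2,2]$. The two *hulls* are
$$(Hf)(t)=\inf_{r\ge1}rf(t/r),\qquad(\overline Hf)(t)=\sup_{r\ge1}rf(t/r),$$
with $r$ real. An operator is *elementary* if it is auxiliary, or if it belongs to the toolbox and is not a closure.

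### 4.1 Properties of scalings

**Lemma 6.** *For every toolbox or auxiliary operator, $\sigma=\pm1$ and $\kappa\ge0$,*
$$S_{\sigma\kappa}\,\mathrm{op}(f,g)\ \le_\sigma\ \mathrm{op}(S_{\sigma\pi_1\kappa}f,\ S_{\sigma\pi_2\kappa}g).$$

*Proof.* Let $\sigma=+1$. Both pseudo-inverses satisfy $S_\kappa(f^{-1})=(S_{-\kappa}f)^{-1}$. For composition,
$$(S_\kappa f\circ S_\kappa g)(t)=e^\kappa f\big(e^{2\kappa}g(e^\kappa t)\big)\ge S_\kappa(f\circ g)(t).$$
Every other operator commutes with changes of the units of time and data, so $S_\kappa\mathrm{op}(f,g)=\mathrm{op}(S_\kappa f,S_\kappa g)$. In a negative position, replacing $S_\kappa g$ by $S_{-\kappa}g$ can only increase the result.

For $\sigma=-1$, apply the case just proved to $S_{-\pi_1\kappa}f$ and $S_{-\pi_2\kappa}g$, and then apply $S_{-\kappa}$ to both sides. ∎

### 4.2 Reduction of the closures

**Lemma 7.** *Let $\mathrm{op}$ be either closure, $\sigma=\pm1$, and $q\ge4$ a power of two. There is a sequence of $O(\log q)$ elementary instructions, using only positive positions and the extra input $\delta_0$, that maps every curve $f$ to a curve $C^\sigma f$ with*
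$$\mathrm{op}(f)\ \le_\sigma\ C^\sigma f\ \le_\sigma\ S_{4\sigma/q}\,\mathrm{op}(f).$$

*Proof.* Let $\nu=1+2/q$. We construct a curve $Q$ with
$$S_{-\ln\nu}Q\le\mathrm{op}(f)\le S_{\ln\nu}Q.\tag{2}$$
The rescaling $C^\sigma f=S_{\sigma\ln\nu}Q$ then satisfies the claim, because $2\ln\nu\le4/q$.

Given a list of parts with sum $t>0$, call a part *small* if it is less than $t/q^2$, and *large* otherwise. There are at most $q^2$ large parts. Let $u$ be the sum of the small ones.

*Sub-additive closure.* Let $g$ be the minimum of $\delta_0$, $f$ and
$$t\mapsto q\,(Hf)(t/q)=\inf_{r\ge q}rf(t/r).$$
Let $Q$ be the min-plus convolution of $2q^2$ copies of $g$. Repeated rescaling and squaring produce $Q$ in $O(\log q)$ instructions.

For $r\ge q$ we have $f^*(t)\le\lceil r\rceil f(t/\lceil r\rceil)\le\nu rf(t/r)$. Hence $f^*\le\nu g$, and sub-additivity gives $f^*\le\nu Q$.

Conversely, $Q(0)=0$. Take a list of parts with sum $t>0$. If $u<t/q$, the large parts have sum at least $t/\nu$, so $Q(t/\nu)\le\sum_if(t_i)$. Otherwise, each non-zero small part has $u/t_i\ge q$, and so $f(t_i)\ge(t_i/u)g(u)$. The small parts then contribute at least $g(u)$, and $Q(t)\le\sum_if(t_i)$. This proves (2).

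*Super-additive closure.* Let $g$ be the maximum of $f$ and $t\mapsto q\,(\overline Hf)(t/q)$. Let $Q$ be the max-plus convolution of $2q^2$ copies of $g$. If $f(0)>0$, both $Q$ and $f^{\overline*}$ are identically infinite. Assume $f(0)=0$, so that both vanish at $0$.

For $r\ge q$ we have $rf(t/r)\le\lceil r\rceil f(t/r)\le f^{\overline*}(\nu t)$. Hence $g(t)\le f^{\overline*}(\nu t)$, and super-additivity gives $Q(t)\le f^{\overline*}(\nu t)$.

Conversely, take a list of parts with sum $t>0$, and let $u'=\max(u,t/q)$. Each small part satisfies $f(t_i)\le(t_i/u')g(u')$, so together they contribute at most $g(u')$. The large parts and $u'$ have sum at most $\nu t$. Thus $\sum_if(t_i)\le Q(\nu t)$, which proves (2). ∎

### 4.3 Properties of warps

Scalings alone do not yield small representations. Let $K=2^{2^k}$, let $f_0=2+\delta_2$, and let $f_{k+1}(t)=f_k(t)\wedge Kf_k(t/K)$. The lines $Kt$ and $t/K$ are obtained by repeated self-composition, so $f_k$ takes $O(k)$ instructions. On $[2,K]$, it rounds $t$ up to a power of two. For a small constant $\kappa$, any finite curve between $S_{-\kappa}f_k$ and $S_\kappa f_k$ therefore has $\Omega(2^k)$ elements. We need a notion of error that becomes more tolerant at extreme scales.

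**Definition 8 (Warp).** A *$\theta$-warp* is an increasing bijection $\varphi$ of $[0,\infty]$ such that $\varphi(1)=1$ and
$$(b/a)^{e^{-\theta}}\le\varphi(b)/\varphi(a)\le(b/a)^{e^\theta}\qquad\text{for }0<a<b<\infty.$$
We write $f^\varphi=\varphi\circ f\circ\varphi^{-1}$. For $\theta,\kappa\ge0$, with $\varphi$ ranging over all $\theta$-warps, let
$$W^{+}_{\theta,\kappa}f=S_\kappa\sup_\varphi f^\varphi,\qquad W^{-}_{\theta,\kappa}f=S_{-\kappa}\inf_\varphi f^\varphi.$$

The inverse of a $\theta$-warp is a $\theta$-warp. Composing a $\theta$-warp with a $\theta'$-warp gives a $(\theta+\theta')$-warp. Warps commute with suprema and infima. The curve $W^\sigma_{\theta,\kappa}f$ is monotone in $f$, equals $f$ when $\theta=\kappa=0$, and increases for $\le_\sigma$ with $\theta$ and $\kappa$.

**Lemma 9.** *Let $\theta\le1/2$, let $\varphi$ be a $\theta$-warp, and let $\lambda=e^\theta$.*

*(a) For $a,b\in[0,\infty]$, we have $\lambda^{-1}\varphi(a+b)\le\varphi(a)+\varphi(b)\le\lambda\varphi(a+b)$. For $c\in[1/2,2]$, we have $\varphi(ca)\le\lambda c\,\varphi(a)$.*

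*(b) For real $\kappa$, the curve $(S_\kappa f)^\varphi$ lies between $S_{\kappa/2}f^\varphi$ and $S_{2\kappa}f^\varphi$.*

*(c) $W^\sigma_{\theta,\kappa}W^\sigma_{\theta',\kappa'}f\le_\sigma W^\sigma_{\theta+\theta',\,\kappa+2\kappa'}f$.*

*Proof.* (a) The cases of zero or infinite arguments are immediate. Otherwise let $w=a/(a+b)$. By Definition 8 and convexity or concavity of powers,
$$2^{1-\lambda}\le w^\lambda+(1-w)^\lambda\le\frac{\varphi(a)+\varphi(b)}{\varphi(a+b)}\le w^{1/\lambda}+(1-w)^{1/\lambda}\le2^{1-1/\lambda}.$$
Likewise, $\varphi(ca)/\varphi(a)\le c\,2^{\lambda-1}$. Both claims follow from $2^{1-1/\lambda}\le2^{\lambda-1}\le\lambda$, which holds for $1\le\lambda\le2$.

(b) Since $\lambda\le2$, the value $\varphi(e^\kappa y)$ lies between $e^{\kappa/2}\varphi(y)$ and $e^{2\kappa}\varphi(y)$. Apply this to both occurrences of $e^\kappa$ in $(S_\kappa f)^\varphi(\varphi(t))=\varphi(e^\kappa f(e^\kappa t))$, using $\varphi\circ f=f^\varphi\circ\varphi$.

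(c) This follows from (b) and $(f^\psi)^\varphi=f^{\varphi\circ\psi}$. ∎

The next proposition is the key step. Its point is that $\theta$ is the same on both sides, so that errors accumulate only polynomially along a program.

**Proposition 10.** *For every elementary operator, $\sigma=\pm1$, $\theta\le1/2$ and $\kappa\ge0$,*
$$W^\sigma_{\theta,\kappa}\,\mathrm{op}(f,g)\ \le_\sigma\ \mathrm{op}\big(W^{\sigma\pi_1}_{\theta,\kappa+2\theta}f,\ W^{\sigma\pi_2}_{\theta,\kappa+2\theta}g\big).$$

*Proof.* By Lemma 6, it suffices to treat $\kappa=0$. Fix a $\theta$-warp $\varphi$, and write $\lambda=e^\theta$, $F=f^\varphi$ and $G=g^\varphi$. For operators other than the hulls, we first show that
$$\mathrm{op}(f,g)^\varphi\le\mathrm{op}(S_{\pi_1\theta}F,\ S_{\pi_2\theta}G).\tag{3}$$

*Minimum, maximum, composition and pseudo-inverses* satisfy $\mathrm{op}(f,g)^\varphi=\mathrm{op}(F,G)$, which implies (3).

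*Sum and rescalings.* Lemma 9(a) gives $(f+g)^\varphi\le\lambda(F+G)$ and $\varphi(af(bt))\le\lambda aF(\lambda b\,\varphi(t))$.

*Convolutions.* If $\varphi(s)+\varphi(u)=\lambda\varphi(t)$, then $s+u\ge t$ by Lemma 9(a). Therefore
$$\varphi\big((f\otimes g)(t)\big)\le\varphi\big(f(s)+g(u)\big)\le\lambda\big(F(\varphi(s))+G(\varphi(u))\big).$$
Taking the infimum yields $(f\otimes g)^\varphi\le S_\theta(F\otimes G)=S_\theta F\otimes S_\theta G$. If instead $s+u=t$, then $\varphi(s)+\varphi(u)\le\lambda\varphi(t)$. Hence
$$\varphi\big(f(s)+g(u)\big)\le\lambda\,(F\,\overline\otimes\,G)(\lambda\varphi(t)),$$
and taking the supremum gives (3) for $\overline\otimes$.

*Differences and deconvolutions.* Lemma 9(a) implies $\varphi([a-b]^+)\le[\lambda\varphi(a)-\varphi(b)]^+$. This gives (3) for both differences. Together with $\varphi(t+u)\le\lambda(\varphi(t)+\varphi(u))$, it also gives
$$\varphi\big([f(t+u)-g(u)]^+\big)\le\big[(S_\theta F)(\varphi(t)+\varphi(u))-G(\varphi(u))\big]^+.$$
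As $\varphi(u)$ ranges over $[0,\infty)$, we may take the supremum or the infimum over $u$. This completes (3).

Now apply (3) with the warp $\varphi^{-1}$ to $f'=S_{-2\pi_1\theta}F$ and $g'=S_{-2\pi_2\theta}G$. By Lemma 9(b), $S_{\pi_1\theta}\big((f')^{\varphi^{-1}}\big)\le_{\pi_1}f$, and similarly for $g'$. Thus $\mathrm{op}(f',g')^{\varphi^{-1}}\le\mathrm{op}(f,g)$, that is,
$$\mathrm{op}(S_{-2\pi_1\theta}F,\ S_{-2\pi_2\theta}G)\le\mathrm{op}(f,g)^\varphi.\tag{4}$$
By (1), we may replace $F$ and $G$ in (3) and (4) with the appropriate supremum or infimum over all $\theta$-warps. The resulting bounds do not depend on $\varphi$, and the claim follows.

*Hulls.* For $r\ge1$, the map $\varphi_r(s)=\varphi(rs)/\varphi(r)$ is again a $\theta$-warp, and
$$\varphi\big(r\,f(\varphi^{-1}(t)/r)\big)=\varphi(r)\,f^{\varphi_r}\big(t/\varphi(r)\big).$$
Since $\varphi$ permutes $[1,\infty)$, taking the infimum over $r$ gives
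$$H(W^-_{\theta,0}f)\le(Hf)^\varphi\le H(W^+_{\theta,0}f).$$
Taking the supremum gives the same for $\overline H$. ∎

## 5 Rounded Evaluation of Programs

In this section, we prove Theorem 4. Section 5.1 defines the rounding and bounds its error. Section 5.2 bounds the cost of one instruction, and Section 5.3 treats the inputs. Section 5.4 assembles the algorithm. Throughout, $\eta=2^{-p}$ for an integer $p\ge3$.

### 5.1 Properties of rounding

A *float* is a number $m2^k$ stored as two binary integers. To *round* a positive number is to replace it by a float with a $(p+3)$-bit mantissa, in a prescribed direction and within a factor $e^\eta$. Zero and infinity are left unchanged.

Let $\gamma_0=1$. For $i\ge0$, let $\gamma_{i+1}$ be a float with a $(p+3)$-bit mantissa such that
$$\tfrac\eta2\max(1,\ln\gamma_i)\le\ln(\gamma_{i+1}/\gamma_i)\le\eta\max(1,\ln\gamma_i),$$
and let $\gamma_{-i}=1/\gamma_i$. The intervals $[\gamma_i,\gamma_{i+1}]$, for $i\in\mathbb Z$, are the *cells*. For $B\ge2$, only $O(\eta^{-1}\log B)$ cells meet $[2^{-B},2^B]$. If $s$ and $t$ lie in the same cell, then
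$$|\ln(s/t)|\le\eta\max(1,|\ln t|).\tag{5}$$

A distant cell spans many orders of magnitude. On each cell, we keep one extreme value and one extreme average rate.

**Definition 11 (Rounding).** Let $h$ be a finite curve. Let $k\ge1$ be least such that all positive breakpoints of $h$ lie in $(\gamma_{-k},\gamma_k)$. Define $\tilde h$ as follows, rounding upwards if $\sigma=+1$ and downwards otherwise.

- At $0$, round $h(0)$.
- On $(0,\gamma_{-k})$, where $h(t)=a+\rho t$, and on $[\gamma_k,\infty)$, where $h(t)=a'+\rho'(t-\gamma_k)$, round the non-negative coefficients $a,\rho,a',\rho'$.
- On each remaining cell $J=[\gamma,\gamma']$, without its right endpoint, set
$$\tilde h(t)=\begin{cases}\min(b,\rho t),\quad b=h(\gamma'),\quad\rho=\sup_{s\in J}h(s)/s,&\text{if }\sigma=+1,\\[2pt] \max(b,\rho t),\quad b=h(\gamma),\quad\ \rho=\inf_{s\in J}h(s)/s,&\text{if }\sigma=-1,\end{cases}$$
and round $b$ and $\rho$.

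Finally, let $(\mathrm{Round}^+h)(t)=\sup_{s\le t}\tilde h(s)$ and $(\mathrm{Round}^-h)(t)=\inf_{s\ge t}\tilde h(s)$.

**Proposition 12.** *For every finite curve $h$,*
$$h\ \le_\sigma\ \mathrm{Round}^\sigma h\ \le_\sigma\ W^\sigma_{3\eta,\eta}h.$$

*Proof.* Both bounds are non-decreasing, so it suffices to prove them for $\tilde h$. The first holds by construction. The second is immediate at $0$ and on the two end intervals. If $t$ lies in one of the remaining cells and $|\ln t|\le1$, then (5) gives $\tilde h(t)\le_\sigma(S_{\sigma\eta}h)(t)$.

Now let $t\in J$ with $X=|\ln t|>1$, and take $\sigma=+1$. Let $b$ and $\rho$ be the unrounded values, and let $0<y<\min(b,\rho t)$. We choose $s\in J$, a number $z<h(s)$ and a function $\xi:\mathbb R\to\mathbb R$.

- If $|\ln y|\ge X/2$, use $y/t<\rho$ to find $s\in J$ with $h(s)>z:=ys/t$. Let
$$\xi(w)=\ln(s/t)\cdot\min(1,\,2|w|/X).$$
- If $|\ln y|<X/2$, take $s=\gamma'$ and $z=y<b$. Let
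$$\xi(w)=\ln(s/t)\cdot\min\big(1,\,[2|w|/X-1]^+\big).$$

In both cases $\xi(0)=0$, and $\xi$ is $2\eta$-Lipschitz by (5). Since $1-2\eta\ge e^{-3\eta}$, the map $\psi(a)=a\,e^{\xi(\ln a)}$ is a $3\eta$-warp. Moreover, $\psi(t)=s$ and $\psi(y)=z$. Hence
$$y<\psi^{-1}\big(h(\psi(t))\big)\le(W^+_{3\eta,0}h)(t).$$
Letting $y$ increase to $\min(b,\rho t)$, and allowing a factor $e^\eta$ for the rounding of $b$ and $\rho$, proves the bound.

For $\sigma=-1$, take a finite $y>\max(b,\rho t)$. In the first case, choose $s\in J$ with $h(s)<z:=ys/t$. In the second, choose $s=\gamma$ and $z=y$. The same $\psi$ gives $y>\psi^{-1}(h(\psi(t)))\ge(W^-_{3\eta,0}h)(t)$. ∎

### 5.2 By-curve algorithm for one operator

The *span* of a float $m2^k$ is $|k|$ plus the bit length of $m$. It may be exponential in the stored length. A *short expression* is a quotient of two integer polynomials in floats, whose degrees, coefficients and numbers of terms are bounded by an absolute constant. We use two facts.

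First, if the floats have span at most $B$, then a non-zero short expression has absolute value between $2^{-O(B)}$ and $2^{O(B)}$. Indeed, its numerator and denominator are bounded by $2^{O(B)}$ and are integer multiples of $2^{-O(B)}$.

Second, short expressions can be compared in time polynomial in their stored length. This amounts to finding the sign of a sum of boundedly many floats. Sort them by magnitude. If the ratio of the largest to the second largest exceeds the number of terms, the largest determines the sign. Otherwise, their exponents differ by at most the mantissa length plus a constant, so we add them exactly and repeat. Binary search on the exponent and the mantissa then rounds a short expression in polynomial time.

**Lemma 13.** *Let $f$ and $g$ be finite curves, and let $\mathrm{op}$ be elementary. Suppose that their parameters, including any rescaling constants, are short expressions in floats of span at most $B\ge p$. Then $\mathrm{Round}^\sigma\mathrm{op}(f,g)$ can be computed in time polynomial in their stored length and $1/\eta$. It has $O(\eta^{-1}\log B)$ elements, whose parameters are short expressions in floats with $(p+3)$-bit mantissas and span $O(B)$.*

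*Proof.* We first compute $h=\mathrm{op}(f,g)$ exactly.

Except for the hulls, the set $\{(t,y):y<h(t)\}$ is defined from the operands by a fixed first-order formula of linear real arithmetic. Substitute the descriptions of $f$ and $g$, and eliminate the quantifiers by the method of [20]. It replaces a quantified variable by $\pm\infty$ and by the midpoints of all pairs of roots of the atoms. Each step increases the size polynomially, and forms each new coefficient from boundedly many old ones.

There are boundedly many steps. We thus obtain a Boolean combination of polynomially many half-planes with short coefficients. The segments of $h$ lie on their boundary lines. Its breakpoints are among the abscissas of vertical lines and of pairwise intersections. Testing a point in each face of the arrangement determines $h$.

For the hulls, note that $(Hf)(t)=t\inf_{0<s\le t}f(s)/s$ when $t>0$. The ratio $f(s)/s$ is monotone on each segment. On a segment, $Hf$ is therefore the minimum of $f$ and a line through the origin. The slope of this line is the least value or one-sided limit of that ratio at the preceding breakpoints. The same holds for $\overline H$ with maxima, and the values at $0$ are immediate.

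In all cases, $h$ is finite, with polynomially many elements and short parameters. Its positive breakpoints lie in $[2^{-O(B)},2^{O(B)}]$, so Definition 11 uses $O(\eta^{-1}\log B)$ cells. The grid is computed by approximating logarithms and exponentials to polynomially many bits. Each number to be rounded is a short expression, since $h(s)/s$ is monotone on segments. The resulting floats have span $O(B)$.

The final running supremum or infimum adds at most one breakpoint per segment. Every output parameter is one of a fixed list of expressions in the newly rounded floats and the grid points. In particular, the constant in the definition of a short expression does not grow from one instruction to the next. ∎

### 5.3 By-curve algorithm for the inputs

On the inputs, a warp has no more effect than a small scaling. This is why the conclusion of Theorem 4 does not mention warps.

**Lemma 14.** *Let $f$ be a UPP curve whose parameters have at most $L$ bits, and let $\sigma=\pm1$. In time polynomial in its length and $1/\eta$, one can compute a finite curve $z$ with $O((L+p)/\eta)$ elements and rational parameters of $O(L+p)$ bits, such that $f\le_\sigma z$ and*
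$$W^\sigma_{\theta,\kappa}z\ \le_\sigma\ S_{\sigma(\kappa+4\eta+C_0\theta(L+p))}f\qquad\text{for all }\theta\le1/2,\ \kappa\ge0.$$
*Here $C_0$ is an absolute constant.*

*Proof.* Choose rationals $\tau<T$ of $O(L+p)$ bits with the following properties.

- On $(0,\tau]$ we have $f(t)=a+\rho_0t$, where $a=0$ or $\rho_0\tau\le\eta a$. We allow $a=\infty$, with $\rho_0=0$.
- On $[T,\infty)$, either $f$ is constant, possibly infinite, or $|f(t)-\rho t|\le\eta\rho t$ with $\rho=c/d>0$.

The second is possible because a finite-valued UPP curve satisfies $|f(t)-\rho t|\le2^{O(L)}$. Next, choose $O((L+p)/\eta)$ rationals $\tau=t_0<\dots<t_k=T$, of $O(L+p)$ bits each, with consecutive ratios at most $e^\eta$. Each $f(t_i)$ is obtained by reduction modulo the period, and is infinite or has $O(L+p)$ bits.

Let $g$ be the maximum of the curves
$$f(0),\qquad a\,\mathbf 1_{t>0},\qquad\min(\rho_0t,\rho_0\tau),\qquad f(t_i)\,\mathbf 1_{t\ge t_i}\quad(0\le i\le k),$$
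together with $(1-\eta)\rho t\,\mathbf 1_{t\ge T}$ if the tail is not constant. Checking $t=0$ and the three ranges gives $g\le f\le S_{3\eta}g$. Take $z=g$ if $\sigma=-1$, and $z=S_{\ln(1+4\eta)}g$ if $\sigma=+1$. Since $e^{3\eta}\le1+4\eta$, we have
$$f\le_\sigma z\le_\sigma S_{4\sigma\eta}f.$$

The curve $z$ is built by minima and maxima from constants, lines through the origin, and *thresholds*, which jump from $0$ to $\infty$. Their finite non-zero parameters lie in $[1/M,M]$, where $\ln M=O(L+p)$.

A $\theta$-warp $\varphi$ maps the constant $b$ to $\varphi(b)$, and the threshold at $s$ to the threshold at $\varphi(s)$. It maps the line of slope $r$ to a curve between the lines of slopes $r^{e^{-\theta}}$ and $r^{e^{\theta}}$. Each parameter thus changes by a factor of at most $M^{2\theta}$. Since warps and scalings commute with minima and maxima,
$$S_{-2\theta\ln M}\,z\le z^\varphi\le S_{2\theta\ln M}\,z,$$
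and the claim follows. ∎

### 5.4 Algorithm for programs

For $j\ge0$, let $\theta_j=3j\eta$. Let $\kappa_0=0$ and $\kappa_{j+1}=\kappa_j+2\eta+2\theta_{j+1}$, so that $\kappa_j\le8j^2\eta$.

**Algorithm 1** (Evaluation of an oriented program with elementary operators)

1. Choose the least $p\ge3$ such that $\theta_n\le1/2$ and $\kappa_n+4\eta+C_0\theta_n(L+p)\le\varepsilon$.
2. For $v=1,\dots,n$:
   - if $v$ is an input, obtain $z_v$ from Lemma 14;
   - if $v$ applies $\mathrm{op}$ to instructions $a$ and $b$, set $z_v=\mathrm{Round}^{\sigma_v}\mathrm{op}(z_a,z_b)$.
3. Return $z_1,\dots,z_n$.

Here $L$ also bounds the bit length of the rescaling constants.

*Proof of Theorem 4.* Suppose first that all operators are elementary, and run Algorithm 1.

*Safety.* The inequality $x_v\le_{\sigma_v}z_v$ follows by induction from (1), Lemma 14 and Proposition 12.

*Accuracy.* We prove by induction on $v$ the stronger statement
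$$W^{\sigma_v}_{\theta_{n-v},\,\kappa_{n-v}}z_v\ \le_{\sigma_v}\ x_v[\varepsilon].\tag{6}$$
For an input, this follows from Lemma 14 and the choice of $p$. Otherwise, let $j=n-v$, $\sigma=\sigma_v$ and $h=\mathrm{op}(z_a,z_b)$. Then
$$\begin{aligned}
W^\sigma_{\theta_j,\kappa_j}z_v
&\le_\sigma W^\sigma_{\theta_j,\kappa_j}W^\sigma_{3\eta,\eta}h&&\text{(Proposition 12)}\\
&\le_\sigma W^\sigma_{\theta_{j+1},\,\kappa_j+2\eta}h&&\text{(Lemma 9(c))}\\
&\le_\sigma\mathrm{op}\big(W^{\sigma_a}_{\theta_{j+1},\kappa_{j+1}}z_a,\ W^{\sigma_b}_{\theta_{j+1},\kappa_{j+1}}z_b\big)&&\text{(Proposition 10)}\\
&\le_\sigma\mathrm{op}(x_a[\varepsilon],x_b[\varepsilon])=x_v[\varepsilon].
\end{aligned}$$
The last step uses (1), the induction hypothesis, and $j+1\le\min(n-a,n-b)$.

*Cost.* We have $p=O(\log(2nL/\varepsilon))$ and $1/\eta=O(n(n+L+p)/\varepsilon)$. By Lemma 13, each instruction multiplies the span by at most a constant. All spans are therefore at most $2^{O(n)}(L+p)$, and all exponents have $O(n+\log(L+p))$ bits. Every $z_v$ has $O((n+L+p)/\eta)$ elements, and every instruction takes polynomial time.

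*Closures.* For a general program, let $q$ be the least power of two with $q\ge8n/\varepsilon$. Replace each closure of sign $\sigma$ with the sequence $C^\sigma$ of Lemma 7. The new program is oriented and has $O(n\log q)$ instructions. Its extra input $\delta_0$ is unaffected by scalings. Let $x'_v$ denote its value at the instruction that corresponds to $v$.

Algorithm 1, run with accuracy $\varepsilon/2$, gives $x'_v\le_{\sigma_v}z_v\le_{\sigma_v}x'_v[\varepsilon/2]$. By Lemma 7 and (1), $x_v\le_{\sigma_v}x'_v$. It remains to show that
$$S_{4\sigma_v(n-v)/q}\;x'_v[\varepsilon/2]\ \le_{\sigma_v}\ x_v[\varepsilon].$$
For inputs, this holds because $4n/q\le\varepsilon/2$. For any other $v$, Lemma 7 bounds the left side, in the order $\le_{\sigma_v}$, by
$$S_{4\sigma_v(n-v+1)/q}\;\mathrm{op}\big(x'_a[\varepsilon/2],\,x'_b[\varepsilon/2]\big).$$
Lemma 6 moves the scaling to the operands, and the induction hypothesis applies. The bounds on time and size follow from those for the new program. ∎

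## 6 Exact Evaluation of Programs

In this section, we prove Theorem 5. Section 6.1 builds a staircase with triply exponentially many steps per unit of time. Section 6.2 uses staircases to evaluate logical sentences. We ignore orientation until it is needed, since it only doubles a program.

A *signed curve* is a function $f-g$ stored as a pair of finite-valued curves. Sums, differences, minima and maxima of signed curves take $O(1)$ instructions. For example,
$$(f-g)\vee(f'-g')=\big((f+g')\vee(f'+g)\big)-(g+g').$$
So do composition with an inner finite-valued curve, and multiplication by $K$ when the line $Kt$ is available. The running maximum of a non-negative signed curve $f-g$ is $f\ominus g$. In particular, a non-negative, non-decreasing signed curve can be turned into a curve.

### 6.1 Construction of large numbers

**Lemma 15.** *Let $K=2^{2^k}$ and $\Lambda=\operatorname{lcm}(1,\dots,K)$. The curves $\mathrm{Mul}(t)=\lfloor\Lambda t\rfloor$ and $\mathrm{Div}(t)=\lfloor t/\Lambda\rfloor$ can be computed by $O(k)$ instructions from a fixed finite set of UPP inputs.*

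*Proof.* Write $\{t\}=t-\lfloor t\rfloor$ and $R_N(t)=(\lfloor t\rfloor\bmod N)\{t\}$. The function $R_2$ is the difference of the UPP curves $R_2+\lfloor\cdot\rfloor$ and $\lfloor\cdot\rfloor$. Expanding $\lfloor t\rfloor$ in base $N$ gives
$$R_{N^2}(t)=R_N(t)+N^2\big(R_N(t/N)-R_N(\lfloor t\rfloor/N)\big).$$
The lines $N^2t$ and $t/N^2$ are self-compositions of $Nt$ and $t/N$. Hence $R_K$ takes $O(k)$ instructions.

The curve $u(t)=K\lfloor t\rfloor+\{t\}+R_K(t)$ starts each interval $[j,j+1)$ at the value $Kj$, and has slope $k_j=1+(j\bmod K)$ there. Therefore $w=u^{-1}_\downarrow\circ\lceil\cdot\rceil\circ u$ rounds $t$ up to the set
$$A=\{\,j+i/k_j\ :\ j\in\mathbb N,\ 0\le i\le k_j\,\}.$$
Its closure $w^*$ rounds $t$ up to the additive monoid generated by $A$. Indeed, the cost of any list of parts is an element of this monoid that is at least $t$. Conversely, given such an element, its summands can be shortened to parts with sum $t$ without increasing the cost.

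The group generated by $A$ is $\Lambda^{-1}\mathbb Z$, so the monoid contains all sufficiently large multiples of $1/\Lambda$. Thus $w^*(t)\ge\lceil\Lambda t\rceil/\Lambda$, with equality for large $t$. It follows that $g=w^*\,\overline\oslash\,\lfloor\cdot\rfloor$ satisfies
$$g(t)=\inf_{j\in\mathbb N}\big(w^*(t+j)-j\big)=\lceil\Lambda t\rceil/\Lambda.$$

The curve $1+\delta_0\circ g^{-1}_\uparrow$ equals $1$ on $[0,1/\Lambda)$ and $\infty$ afterwards. Its sub-additive closure is $\lfloor\Lambda t\rfloor+1$ for $t>0$. Hence
$$\mathrm{Mul}=\big(1+\delta_0\circ g^{-1}_\uparrow\big)^*\ominus1,\qquad \mathrm{Div}=\lfloor\cdot\rfloor\circ\mathrm{Mul}^{-1}_\downarrow\circ\lfloor\cdot\rfloor.\qquad∎$$

### 6.2 Evaluation of sentences

We use three published facts.

1. $\operatorname{lcm}(1,\dots,K)\ge2^K$ for $K\ge7$ [21].
2. There is an integer constant $c$ with the following property [22]. If a formula of $(\mathbb N,+)$ of length at most $\ell$, with parameters at most $X$, has a witness, then it has one that is at most $(X+1)\,2^{2^{2^{c\ell}}}$.
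3. Deciding sentences of $(\mathbb N,+)$ of length $\ell$ takes time $2^{2^{\Omega(\ell)}}$ [19].

*Proof of Theorem 5.* (a) Put the sentence in prenex form, of length $\ell$, with variables $y_1,\dots,y_m$ in order of quantification and atoms $y_i+y_j=y_l$. Apply Lemma 15 with $k=c\ell+1$. By facts 1 and 2, restricting each $y_i$ to $[0,\Lambda^i)$ does not change the truth value.

Encode an assignment as the base-$\Lambda$ digits of $\lfloor t\rfloor$. Use $i$ digits for $y_i$, with $y_m$ in the least significant positions. Then
$$y_m(t)=\lfloor t\rfloor-\mathrm{Mul}^{\circ m}\big(\mathrm{Div}^{\circ m}(t)\big),$$
and the other variables are obtained in the same way after discarding digits with $\mathrm{Div}$. The truth value of an atom is the signed curve $1-\min(1,|y_i+y_j-y_l|)$. The connectives are minimum, maximum and subtraction from $1$.

We eliminate quantifiers one digit at a time. Let $a$ be a $\{0,1\}$-valued signed curve that is constant on each $[j,j+1)$. Let $r$ be the running maximum of $a+\mathrm{Div}$. Before $\Lambda j$, the function $a+\mathrm{Div}$ is at most $j$. Therefore
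$$\max_{0\le i<\Lambda}a(\Lambda j+i)=r\big(\mathrm{Mul}(j+1)-1\big)-j.$$
With $j=\lfloor t\rfloor$, this removes an existential digit in $O(1)$ instructions. Universal digits follow by complementation. After $O(m^2)$ steps, the value at $0$ is the truth value, and one last $\ominus$ turns the signed curve into a curve. The translation takes polynomial time, so fact 3 gives the lower bound.

(b) The curve $\lfloor\Lambda t\rfloor+\lfloor t\rfloor$ has jumps of height $2$ exactly at the positive integers. Each of its pseudo-periods is therefore an integer, and contains at least $\Lambda$ jumps. For $k\ge2$, fact 1 gives $\Lambda\ge2^{2^{2^k}}$.

(c) We reduce from quantified Boolean formulas, which are PSPACE-complete [23]. Encode the $i$-th of $m$ variables by the signed curve $\lfloor t/2^{i-1}\rfloor-2\lfloor t/2^i\rfloor$, with these staircases as inputs. Compute the truth value $a(t)$ of the quantifier-free part as above.

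For $i=m,\dots,1$, replace $a(t)$ by the maximum or the minimum of $a(t)$ and $a(t+2^{i-1})$, according to the quantifier. A shift by $d$ is a deconvolution of both components by $\delta_d$. Finally, shift by $1/2$ and apply $\ominus$. The value at $0$ is the truth value. Orient the program so that its last instruction $n$ is upper, and let $\varepsilon=2^{-(n+m+3)}$.

The number $x_n(0)$ depends on the staircases only at points $j+\frac12<2^m$, with $j$ an integer. Worsening the inputs by $\varepsilon$ changes these points by a factor of at most $e^{2\varepsilon}$, so none crosses an integer. Each sampled input value thus changes by at most $2^{m+1}\varepsilon$, and each instruction at most doubles the error. Hence $x_n[\varepsilon](0)\le x_n(0)+1/4$, and $z_n(0)$ determines the truth value. Since $\log(1/\varepsilon)=n+m+3$, the claim follows. ∎

## 7 Proof of Concept

In this section, we work out what Theorem 4 gives for familiar analyses. The discussion is analytical, and we report no experiments.

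Worsening by $\varepsilon$ has a direct physical meaning. A periodic arrival curve $l\lceil t/P\rceil$ gets packet length $e^\varepsilon l$ and period $e^{-\varepsilon}P$. A rate-latency service curve $R[t-T]^+$ gets rate $e^{-2\varepsilon}R$ and latency $e^\varepsilon T$. If this server carries a leaky-bucket flow with burst $b$ and rate at most $e^{-4\varepsilon}R$, the computed delay bound is within a factor $e^{3\varepsilon}$ of $T+b/R$.

Consider next the round-robin example of [5, 6], in which a class receives the service curve $\gamma\circ\beta$. Let the class carry $m$ periodic flows with distinct prime periods. The exact sum $\alpha$ of their arrival curves has exponentially many elements in $m$. The program for $D(\alpha,\gamma\circ\beta)$ has $O(m)$ instructions, so Theorem 4 applies with curves of polynomial size. This remains true for hierarchies of schedulers, and for the nested closures of flow-controlled tandems [8].

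Networks with cyclic dependencies lead to fixed-point problems. In Total Flow Analysis, the traffic at each server depends on the delay bounds of the others [24]. Such problems can also be handled.

Let an oriented program have lower inputs $\delta_{d_1},\dots,\delta_{d_k}$ and $\beta_1,\dots,\beta_k$, among others, and upper results $A_1(d),\dots,A_k(d)$. Fix rationals $0<d_{\min}\le d_{\max}$. A vector $d$ is a *solution* if
$$d_{\min}\le d_i\le d_{\max}\quad\text{and}\quad D(A_i(d),\beta_i)\le d_i\qquad\text{for all }i.$$
It is an *$\varepsilon$-solution* if this holds with $e^\varepsilon d_{\min}$ in place of $d_{\min}$, and with all inputs other than the $\delta_{d_i}$ worsened by $\varepsilon$.

**Corollary 16.** *In time polynomial in the input length and $1/\varepsilon$, one can either find a solution that is componentwise at most every $\varepsilon$-solution, or establish that no $\varepsilon$-solution exists.*

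*Proof.* Let $\mu=1+\varepsilon/3$, and start with all $d_i=d_{\min}$. Use Theorem 4, with accuracy $\varepsilon/6\le\ln\mu$, to obtain upper estimates $\hat D_i$ of $D(A_i(d),\beta_i)$. If $\hat D_i\le d_i$ for all $i$, return the solution $d$. Otherwise, multiply one violating $d_i$ by $\mu$ and repeat. Stop if it exceeds $d_{\max}$. The number of rounds and the bit lengths are polynomial.

It suffices to show that $\mu d\le d^*$ throughout, for every $\varepsilon$-solution $d^*$. This holds initially. Let primes denote worsening by $\ln\mu$, which turns $\delta_{d_i}$ into $\delta_{\mu d_i}$. A change of time unit gives $\mu^2D(\alpha,\beta)\le D(\alpha,\beta(\cdot/\mu^2))$. Since $\mu d\le d^*$ and $\mu^3\le e^\varepsilon$,
$$\mu^2\hat D_i\le\mu^2D\big(A'_i(d^*),\beta'_i\big)\le D\big(A'_i(d^*),\beta'_i(\cdot/\mu^2)\big)\le d^*_i.$$
An updated coordinate had $d_i<\hat D_i$, so its new value $\mu d_i$ satisfies $\mu(\mu d_i)\le d_i^*$. ∎

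## 8 Conclusions

Closure of the UPP class makes NC programs computable, but exact evaluation can take doubly exponential time, regardless of how curves are stored. We have shown that, for non-negative, non-decreasing curves, an arbitrarily small margin on the inputs brings the cost down to a polynomial in the input length and the inverse of the margin. This holds for any nesting of closures, pseudo-inverses and compositions, and the computed bounds remain safe.

The guarantee concerns the inputs. When an analysis is very sensitive to them, the computed bound may be far from the nominal one, and Theorem 5 shows that no efficient algorithm can avoid this in general. We have not optimized the polynomial or implemented the algorithm. Natural next steps are to add the rounding of Definition 11 to an existing library, and to extend Corollary 16 to fixed-point problems whose unknowns are whole curves.

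## References

[1] R. L. Cruz. A calculus for network delay, parts I and II. *IEEE Trans. Inf. Theory* 37, 1991.

[2] J.-Y. Le Boudec, P. Thiran. *Network Calculus*. LNCS 2050, Springer, 2001.

[3] A. Bouillard, M. Boyer, E. Le Corronc. *Deterministic Network Calculus: From Theory to Practical Implementation*. Wiley, 2018.

[4] A. Bouillard, É. Thierry. An algorithmic toolbox for network calculus. *Discrete Event Dyn. Syst.* 18, 2008.

[5] R. Zippo, P. Nikolaus, G. Stea. Extending the network calculus algorithmic toolbox for ultimately pseudo-periodic functions: pseudo-inverse and composition. arXiv:2205.12139, 2022.

[6] S. M. Tabatabaee, J.-Y. Le Boudec, M. Boyer. Interleaved weighted round-robin: a network calculus analysis. *IEICE Trans. Commun.*, 2021.

[7] R. Zippo, G. Stea. Nancy: an efficient parallel network calculus library, arXiv:2205.11449, 2022; and Nancy-Playground: a console calculator for deterministic network calculus, *ECRTS*, 2026.

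[8] R. Zippo, G. Stea. Computationally efficient worst-case analysis of flow-controlled networks with network calculus. arXiv:2203.02497, 2022.

[9] N. Guan, W. Yi. Finitary real-time calculus: efficient performance analysis of distributed embedded systems. *RTSS*, 2013.

[10] K. Lampka, S. Bondorf, J. B. Schmitt, N. Guan, W. Yi. Generalized finitary real-time calculus. *INFOCOM*, 2017.

[11] E. Le Corronc, B. Cottenceau, L. Hardouin. Container of (min,+)-linear systems. *Discrete Event Dyn. Syst.* 24, 2014.

[12] F. Eisenbrand, T. Rothvoß. EDF-schedulability of synchronous periodic task systems is coNP-hard. *SODA*, 2010.

[13] K. Albers, F. Slomka. An event stream driven approximation for the analysis of real-time systems. *ECRTS*, 2004.

[14] N. Fisher, S. Baruah. A fully polynomial-time approximation scheme for feasibility analysis in static-priority systems with arbitrary relative deadlines. *ECRTS*, 2005.

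[15] N. Halman, D. Klabjan, C.-L. Li, J. Orlin, D. Simchi-Levi. Fully polynomial time approximation schemes for stochastic dynamic programs. *SIAM J. Discrete Math.* 28, 2014.

[16] J. H. Wilkinson. *Rounding Errors in Algebraic Processes*. Prentice-Hall, 1963.

[17] C. W. Clenshaw, F. W. J. Olver. Beyond floating point. *J. ACM* 31, 1984.

[18] O. H. Ibarra, C. E. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. *J. ACM* 22, 1975.

[19] M. J. Fischer, M. O. Rabin. Super-exponential complexity of Presburger arithmetic. *SIAM–AMS Proc.* 7, 1974.

[20] J. Ferrante, C. Rackoff. A decision procedure for the first order theory of real addition with order. *SIAM J. Comput.* 4, 1975.

[21] M. Nair. On Chebyshev-type inequalities for primes. *Amer. Math. Monthly* 89, 1982.

[22] J. Ferrante, C. Rackoff. *The Computational Complexity of Logical Theories*. Lecture Notes in Mathematics 718, Springer, 1979.

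[23] L. J. Stockmeyer, A. R. Meyer. Word problems requiring exponential time. *STOC*, 1973.

[24] L. Thomas, J.-Y. Le Boudec, A. Mifdaoui. On cyclic dependencies and regulators in time-sensitive networks. *RTSS*, 2019.
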